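# SAMPLING RATIOS OF EXPECTED IMPROVEMENT ON CONTINUOUS DESIGN SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With finitely many independent designs, expected improvement (EI) samples the suboptimal ones in the ratios prescribed by optimal computing budget allocation (OCBA). We determine the limiting allocation of EI when the designs form a compact subset of $\mathbb R^d$, the output is noisy, and the performance function is drawn from a Matérn-type prior of any smoothness $\nu>0$. Almost surely, the number of simulations in a suboptimal region is asymptotic to an explicit constant times $(\log n)^{1+d/(2\nu)}$. The limiting density is proportional to the noise variance divided by the optimality gap raised to the power $2+d/\nu$, and it is the unique asymptotic optimizer of the OCBA criterion. We also find the exact speed at which the ratios converge in the finite problem.

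## 1 INTRODUCTION

We extend a theorem of Ryzhov (2015, 2016) on ranking and selection (R&S). Suppose that finitely many designs produce independent normal output, and that design $x$ has noise variance $\lambda_x^2$ and optimality gap $\Delta_x$. Let $N_x^n$ count how many of the first $n$ simulations are assigned to $x$ by the EI policy of Jones, Schonlau, and Welch (1998). The theorem states that, for suboptimal $x$ and $y$,

$$\frac{N_x^n}{N_y^n}\to\frac{\lambda_x^2/\Delta_x^2}{\lambda_y^2/\Delta_y^2}\qquad\text{almost surely.}\tag{1}$$

The right-hand side is the OCBA ratio of Chen et al. (2000).

The finite problem has since been studied closely. Ryzhov (2016) also treats unknown variances. Russo (2020) stresses that EI gives the suboptimal designs only $O(\log n)$ simulations. Qin, Klabjan, and Russo (2017) and Chen and Ryzhov (2019) modify EI to correct this imbalance.

EI is more often used with a Gaussian process model on a continuous design space, and there the available theory consists of consistency results and bounds. Without noise, Bull (2011) gives convergence rates, and arXiv:2612.50813 bounds the number of evaluations away from the maximizer. With noise, Wang et al. (2025) bound the cumulative regret of the policy studied here, which limits the number of simulations in a suboptimal region to a power of $n$. Wang (2026) gives a polylogarithmic upper bound on this number for an upper confidence bound method. Sampling densities given by inverse powers of a shifted gap are familiar from the noise-free, one-dimensional P-algorithm (see Calvin and Žilinskas 2000). To our knowledge, no limit corresponding to (1) has been proved for noisy EI on a continuous space.

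We prove such a limit. If $N^n(A)$ counts the simulations in a suboptimal region $A\subset\mathbb R^d$, then

$$\frac{N^n(A)}{(\log n)^{p}}\to\gamma^{p}\int_A\frac{\lambda_x^2}{\Delta_x^{2+d/\nu}}\,dx\qquad\text{almost surely},\tag{2}$$

where $p=1+d/(2\nu)$ and $\gamma$ is an explicit constant determined by the prior. The exponent in (1) corresponds to $d=0$.

The proof of (1) relies on the posterior variance of a design being a function of its own sample size. On a continuous space, the variance depends on the whole arrangement of simulated points, and a myopic policy might arrange them inefficiently. We rule this out by combining a lower bound on variance with an upper bound on information. The two bounds have matching constants. This is an asymptotic form of the equivalence of Kiefer and Wolfowitz (1960), which underlies the greedy design algorithm of Wynn (1970). Liu, Tan, and Xu (2026) obtain an optimal design limit for a finite-dimensional bandit policy.

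Section 2 defines the model. Section 3 proves (2), relates it to OCBA, and sharpens (1) in its original setting. Section 4 evaluates the formulas in examples, and Section 5 discusses their limitations.

## 2 GAUSSIAN PROCESS RANKING AND SELECTION

Let $\mathcal X\subset\mathbb R^d$ be compact, with $d\ge1$. The true performance of design $x$ is $\mu_x=\theta^0_x+F(x)$. Here $\theta^0$ is a known continuous function, and $F$ is a centered stationary Gaussian field on $\mathbb R^d$ with covariance

$$k(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega .$$

We choose units so that $k(x,x)=1$. Fix $\nu>0$ and put $q=2\nu+d$. We assume that $S$ is even, continuous and positive, and that $S(\omega)/S_\infty(\omega)\to1$ as $|\omega|\to\infty$. The function $S_\infty$ is positive and continuous away from the origin, and homogeneous of degree $-q$. Thus $S(\omega)\asymp(1+|\omega|)^{-q}$. These conditions hold for Matérn kernels of smoothness $\nu$, including those with a separate length scale for each coordinate. Define

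$$p=\frac{q}{2\nu},\qquad \gamma=(2\pi)^{-d}\int\frac{S_\infty(\omega)}{1+S_\infty(\omega)}\,d\omega .\tag{3}$$

At time $n$ we choose $x^n\in\mathcal X$ and observe $\mu_{x^n}+\lambda_{x^n}\varepsilon^{n+1}$. The function $\lambda$ is known, continuous and positive. The $\varepsilon^n$ are standard normal and independent of each other and of $F$. Let $\mathcal F^n$ be generated by the first $n$ simulations, and let $\theta_x^n$ and $(\sigma_x^n)^2$ be the posterior mean and variance of $\mu_x$. Write

$$\mu_*=\max_x\mu_x,\qquad \theta^n_*=\max_x\theta_x^n,\qquad \Delta_x=\mu_*-\mu_x,\qquad \Delta^n_x=\theta^n_*-\theta^n_x,\qquad s_n=\sigma^n_{x^n}.$$

We will use some standard facts about this model. The reproducing kernel Hilbert space $\mathcal H$ of $k$ has norm $\|g\|^2=(2\pi)^{-d}\int|\hat g|^2/S$. For a finite measure $\xi$, let $T_\xi=\int k_x\otimes k_x\,\xi(dx)$, where $k_x=k(\cdot,x)$, and define

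$$\sigma_\xi^2(x)=\langle k_x,(I+T_\xi)^{-1}k_x\rangle=\sup_{g\in\mathcal H}\Big\{2g(x)-\|g\|^2-\int g^2\,d\xi\Big\}.\tag{4}$$

Then $\sigma_x^n=\sigma_{\xi^n}(x)$, where $\xi^n=\sum_{m<n}\lambda_{x^m}^{-2}\delta_{x^m}$. By (4), variances decrease when $\xi$ increases.

The *information* $\mathcal I(\xi)=\log\det(I+T_\xi)$ is concave in $\xi$, with derivative $\int\sigma_\xi^2\,d\xi'$ in the direction $\xi'$. Adding $a\delta_x$ to $\xi$ increases it by $\log(1+a\sigma_\xi^2(x))$, as in Srinivas et al. (2010). Discarding observations can only increase variances, so every finite set $\mathcal M$ of times satisfies

$$\mathcal I\Big(\sum_{m\in\mathcal M}\lambda_{x^m}^{-2}\delta_{x^m}\Big)\ge\sum_{m\in\mathcal M}\log\big(1+s_m^2/\lambda_{x^m}^2\big).\tag{5}$$

For a cube $B$, let $\Pi_BF$ be the Taylor polynomial of $F$ of degree $\lceil\nu\rceil-1$ at the center of $B$. Let $D$ be the dimension of the space of such polynomials. For $0<\alpha<\nu$ we have $\int|\omega|^{2\alpha}S<\infty$. Kolmogorov's criterion and Fernique's theorem therefore give a version of $F$ that is locally Hölder of every order below $\nu$, with square-integrable Hölder norms. Hence, for cubes of side $h\le1$,

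$$\mathbb E\sup_B|F-\Pi_BF|^2\le C_\alpha h^{2\alpha},\qquad 0<\alpha<\nu.\tag{6}$$

The error $\zeta^n=F-\mathbb E[F\mid\mathcal F^n]$ equals $\mu-\theta^n$ on $\mathcal X$. Given $\mathcal F^n$, it has the centered Gaussian law that it would have if the simulated points had been fixed in advance. For fixed points, $F$ is the sum of $\zeta^n$ and an independent centered field. By Jensen's inequality, (6) thus also holds for $\zeta^n$ conditionally on $\mathcal F^n$.

The EI criterion is

$$\mathrm{EI}_x^n=\mathbb E\big[(\mu_x-\theta^n_*)^+\mid\mathcal F^n\big]=\sigma_x^n f(-\Delta_x^n/\sigma_x^n),\qquad f(z)=z\Phi(z)+\phi(z),$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. The function $f$ is increasing, and

$$\frac{c\,\phi(z)}{1+z^2}\le f(-z)\le\phi(z),\qquad z\ge0.\tag{7}$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

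Let $e_n=\max_x\mathrm{EI}^n_x$. An *EI policy* chooses an $\mathcal F^n$-measurable $x^n$ with $\mathrm{EI}^n_{x^n}\ge\eta e_n$, for a fixed $\eta\in(0,1]$. The usual policy has $\eta=1$, and smaller values allow inexact maximization. Taking multiples of $k_x$ in (4) gives $\sigma_\xi^2(x)\ge1/(1+\xi(\mathbb R^d))$. Since $\Delta^n_x=0$ for some $x$, it follows that

$$\frac{c}{\sqrt{n+1}}\le\sigma^n_x\le1,\qquad \frac{c}{\sqrt{n+1}}\le e_n\le\frac{s_n}{\eta}.\tag{8}$$

## 3 SAMPLING RATIOS ON A CONTINUOUS DESIGN SPACE

Let $|A|$ denote volume. Call a Borel set $A\subset\mathcal X$ *admissible* if $\inf_A\Delta>0$ and its boundary in $\mathbb R^d$ has volume zero. For example, any closed box in $\mathcal X$ that contains no maximizer of $\mu$ is admissible. Define

$$N^n(A)=\#\{m<n:x^m\in A\},\qquad \Lambda(A)=\gamma^p\int_A\lambda_x^2\,\Delta_x^{-2p}\,dx .$$

We first describe the allocation in terms of the nondecreasing sequence

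$$L_n=-2\log\min_{m\le n}e_m ,$$

and afterwards show that $L_n\sim\log n$.

### 3.1 Reduction to a Threshold Rule

We begin with consistency, using a martingale argument of the kind found in Bect, Bachoc, and Ginsbourger (2019).

**Proposition 1** Almost surely, $L_n\to\infty$, $\max_x\sigma_x^n\to0$, and $\max_x|\theta_x^n-\mu_x|\to0$.

*Proof.* Partition $\mathcal X$ into finitely many sets of diameter at most $h$, and fix $j\ge1$. For all but finitely many $n$, the set containing $x^n$ has already been sampled $j$ times. Averaging those observations shows that

$$s_n^2\le\sup_{|x-y|\le h}\mathbb E(F(x)-F(y))^2+\max_x\lambda_x^2/j .$$

Thus $s_n\to0$, and $e_n\to0$ by (8).

The sequence $\theta^n$ is a closed martingale in the separable Banach space $C(\mathcal X)$, so it converges uniformly almost surely. In particular, $K=\sup_{n,x}\Delta_x^n$ is finite. With $\bar\sigma_n=\max_x\sigma^n_x$, we have $e_n\ge\bar\sigma_nf(-K/\bar\sigma_n)$, which forces $\bar\sigma_n\to0$. Finally, $\mathbb E(\theta^n_x-\mu_x)^2=\mathbb E(\sigma_x^n)^2\to0$. The limit of $\theta^n$ therefore agrees with $\mu$ on a countable dense set, and hence everywhere. ∎

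The next result says that EI keeps the variance at $x$ below about $\Delta_x^2/L_n$, and samples $x$ only when the variance is near that threshold.

**Proposition 2** Almost surely, there is a sequence $\epsilon_n\to0$ such that

$$L_n(\sigma_x^n)^2\le\Delta_x^2+\epsilon_n\quad\text{for all }x\in\mathcal X,\qquad\qquad L_ns_n^2\ge\Delta_{x^n}^2-\epsilon_n .$$

*Proof.* By (7), $|2\log f(-z)+z^2|\le C(1+z)$ for $z\ge0$. Writing $\sigma=\sigma_x^n$ and using Proposition 1, we obtain

$$-2\sigma^2\log\mathrm{EI}_x^n=(\Delta_x^n)^2+O\big(\sigma^2|\log\sigma|+\sigma^2+\sigma\Delta^n_x\big)\to\Delta_x^2\quad\text{uniformly in }x.\tag{9}$$

Let $m\le n$ attain the minimum that defines $L_n$. Every $e_m$ is positive, so $m\to\infty$ as $n\to\infty$. The first claim follows from (9) and

$$L_n(\sigma_x^n)^2\le L_n(\sigma_x^m)^2\le-2(\sigma_x^m)^2\log\mathrm{EI}^m_x .$$

The second follows from (9) and $-2\log\mathrm{EI}^n_{x^n}\le L_n-2\log\eta$. ∎

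### 3.2 Variance and Information in a Cube

If precision is spread uniformly over $\mathbb R^d$ with a large density $\rho$, the classical Wiener smoother has error variance close to $\gamma\rho^{-1/p}$. For a cube $Q$ that receives total precision $u$, the natural benchmark is therefore

$$w_Q(u)=\gamma\,(|Q|/u)^{1/p}.$$

The next two propositions are deterministic. The first shows that no arrangement of points improves on this benchmark, whatever is observed outside $Q$.

**Proposition 3** For every cube $Q$ and $\epsilon\in(0,1)$, there is $t_0>0$ such that $\sup_Q\sigma_\xi^2\le t\le t_0$ implies $\xi(Q)\ge(1-\epsilon)|Q|(\gamma/t)^p$.

*Proof.* For real $\psi\in C_c^\infty(\mathbb R^d)$, a change of variables gives

$$\big\|h^\nu\psi((\cdot-x)/h)\big\|^2=(2\pi)^{-d}\int|\hat\psi(u)|^2\frac{h^q}{S(u/h)}\,du .\tag{10}$$

For $h\le1$, the fraction is at most $C(1+|u|)^q$. Thus (10) is bounded, and it tends to $(2\pi)^{-d}\int|\hat\psi|^2/S_\infty$ as $h\to0$.

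Since $q>d$, the functional

$$J(\psi)=2\psi(0)-(2\pi)^{-d}\int(1+1/S_\infty)|\hat\psi|^2$$

is continuous on the Sobolev space $H^{q/2}$. Its maximum is $\gamma$, attained at $\hat\psi=S_\infty/(1+S_\infty)$. Given $\gamma'\in(0,\gamma)$, we can therefore choose $\psi\in C_c^\infty$ with $J(\psi)>\gamma'$. Put $g_x=h^{2\nu}\psi((\cdot-x)/h)$. Let $Q_h$ be the set of $x\in Q$ for which $g_x$ is supported in $Q$, so that $|Q_h|\to|Q|$.

Suppose that $\xi(Q)\le|Q_h|h^{-q}$. By Fubini's theorem, the average of $\int g_x^2\,d\xi$ over $x\in Q_h$ is at most $h^{2\nu}\|\psi\|_2^2$. Substituting $g_x$ in (4) and averaging gives

$$\sup_Q\sigma_\xi^2\ge h^{2\nu}\big(J(\psi)+o(1)\big)>\gamma'h^{2\nu}$$

for small $h$, uniformly in $\xi$.

Now choose $h$ so that $t=\gamma'h^{2\nu}$. For small $t$, the hypothesis $\sup_Q\sigma^2_\xi\le t$ forces $\xi(Q)>|Q_h|h^{-q}=|Q_h|(\gamma'/t)^p$. It remains to take $\gamma'$ close to $\gamma$. ∎

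**Proposition 4** Fix a cube $Q$. As $P\to\infty$, uniformly over measures $\xi$ on $Q$ with total mass $P$,

$$\mathcal I(\xi)\le(1+o(1))\int_0^Pw_Q(u)\,du=(1+o(1))\frac{p}{p-1}Pw_Q(P).$$

*Proof.* Let $Q'$ be a strictly larger concentric cube. Let $\xi_\rho$ be $\rho$ times Lebesgue measure on $Q'$, and put $V_\rho=\rho^{1/p}\sigma^2_{\xi_\rho}$. We claim that:

(i) $V_\rho\to\gamma$ as $\rho\to\infty$, uniformly on compact subsets of the interior of $Q'$;

(ii) $V_\rho\le C$ on $Q'$ for all $\rho>0$.

Write $\rho=h^{-q}$, so that $\rho^{-1/p}=h^{2\nu}$. The test functions $g_x$ of the previous proof give $V_\rho(x)\ge J(\psi)+o(1)$ uniformly in $x$. This is the lower bound in (i).

For the upper bounds, take a real $\varphi\in L^1\cap L^2$ and set $\varphi_x=h^{-d}\varphi((\cdot-x)/h)$. Define

$$r_x=\int_{\mathbb R^d\setminus Q'}|\varphi_x|,\qquad b_h^2=(2\pi)^{-d}\int|1-\hat\varphi(u)|^2h^{-q}S(u/h)\,du .$$

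For $g\in\mathcal H$, the Cauchy–Schwarz inequality gives $|g(x)-\int\varphi_xg|\le h^\nu b_h\|g\|$ and $\sup|g|\le\|g\|$. Splitting $\int\varphi_xg$ between $Q'$ and its complement, we get

$$g(x)\le(h^\nu b_h+r_x)\|g\|+h^\nu\|\varphi\|_2\Big(\int g^2\,d\xi_\rho\Big)^{1/2}.$$

By (4),

$$V_\rho(x)\le(b_h+h^{-\nu}r_x)^2+\|\varphi\|_2^2.\tag{11}$$

Note that $h^{-q}S(u/h)$ is at most $CS_\infty(u)$ and converges to $S_\infty(u)$.

For (i), let $\hat\varphi\in C_c^\infty$ be real, even, and equal to one near the origin. Then $\varphi$ is a Schwartz function, so $h^{-\nu}r_x\to0$ uniformly on interior compact sets. With $a=S_\infty/(1+S_\infty)$, the right-hand side of (11) tends to

$$(2\pi)^{-d}\int\big[(1-\hat\varphi)^2S_\infty+\hat\varphi^2\big]=\gamma+(2\pi)^{-d}\int(1+S_\infty)(\hat\varphi-a)^2 .$$

The last integral is finite. Since $C_c^\infty(\mathbb R^d\setminus\{0\})$ is dense in $L^2((1+S_\infty)du)$, we can make it arbitrarily small by adding to $\hat\varphi$ an even function from this class. This proves (i).

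For (ii), let $\varphi$ be a polynomial on $[0,1]^d$ and zero elsewhere, chosen so that $\int\varphi\pi=\pi(0)$ for all polynomials $\pi$ of degree at most $\lceil\nu\rceil$. Then $|1-\hat\varphi(u)|\le C\min(1,|u|^{\lceil\nu\rceil+1})$, so $b_h$ is bounded. If $h$ is less than half the side of $Q'$, then for each $x\in Q'$ some coordinate reflection of $\varphi$ has $r_x=0$, and (11) applies. For the remaining $h$, $\rho$ is bounded and $V_\rho\le\rho^{1/p}$.

By (i), (ii) and dominated convergence, $\int_{Q'}V_\rho\to\gamma|Q'|$. Hence

$$\mathcal I(\xi_\rho)=\int_0^\rho u^{-1/p}\int_{Q'}V_u(x)\,dx\,du\sim\frac{p}{p-1}\gamma|Q'|\rho^{1-1/p}.$$

Take $\rho=P/|Q'|$. Both $\int V_\rho\,d\xi$ and $\int V_\rho\,d\xi_\rho$ equal $(\gamma+o(1))P$, so concavity gives

$$\mathcal I(\xi)\le\mathcal I(\xi_\rho)+\rho^{-1/p}\int V_\rho\,d(\xi-\xi_\rho)=(1+o(1))\frac p{p-1}Pw_{Q'}(P).$$

Finally, let $Q'$ shrink to $Q$. ∎

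We now apply both bounds to EI. Proposition 3 shows that EI cannot undersample a cube. It also shows that each simulation there was made at a variance of roughly the benchmark or more, and so contributed a definite amount of information. Oversampling would then produce more information than Proposition 4 allows.

**Proposition 5** Almost surely, $N^n(A)/L_n^p\to\Lambda(A)$ for every admissible $A$.

*Proof.* Fix a sample path on which Propositions 1 and 2 hold. The rest of the argument is deterministic.

First take a cube $Q\subset A$, and constants $0<a<\inf_Q\Delta^2$ and $b>\sup_Q\Delta^2$. Write $P_n=\xi^n(Q)$. By Propositions 2 and 3, for all large $n$,

$$z_n:=\frac{P_n}{|Q|(\gamma L_n/b)^p}\ge1,\qquad\text{or equivalently}\qquad w_Q(P_n)\le\frac b{L_n}.\tag{12}$$

In particular, $P_n\to\infty$. Since $s_m\to0$, Proposition 2 also gives, for all large $m$ with $x^m\in Q$,

$$\log(1+s_m^2/\lambda^2_{x^m})\ge a\,(P_{m+1}-P_m)/L_m.\tag{13}$$

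For large $m<n$ and $u\in[P_m,P_{m+1}]$, monotonicity and (12) yield $b/L_m\ge\max\{b/L_n,w_Q(u)\}$. Summing (13), and then applying (5) and Proposition 4, we obtain

$$\frac ab\int_0^{P_n}\max\{b/L_n,\,w_Q(u)\}\,du-O(1)\le(1+o(1))\frac p{p-1}P_nw_Q(P_n).$$

We evaluate the integral using $b/L_n=z_n^{1/p}w_Q(P_n)$. Since $P_nw_Q(P_n)\to\infty$, the result is

$$G(z_n)\le\frac ba+o(1),\qquad\text{where}\qquad G(z)=\frac{(p-1)z^{1/p}+z^{1/p-1}}{p}.$$

Here $G(1)=1$ and $G'(z)=(p-1)p^{-2}z^{1/p-2}(z-1)$. Thus $G$ is a continuous increasing bijection of $[1,\infty)$ onto itself, and

$$|Q|(\gamma/b)^p\le\liminf_n\frac{\xi^n(Q)}{L_n^p}\le\limsup_n\frac{\xi^n(Q)}{L_n^p}\le|Q|(\gamma/b)^p\,G^{-1}(b/a).\tag{14}$$

Next take an arbitrary cube $Q$, let $0<a<\inf_A\Delta^2$, and put $P_n=\xi^n(Q\cap A)$. Inequality (13) holds for large $m$ with $x^m\in Q\cap A$. If $P_n\to\infty$, then (5) and Proposition 4 give $a/L_n\le(1+o(1))\frac p{p-1}w_Q(P_n)$. Whether or not $P_n$ is bounded, it follows that

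$$\limsup_n\frac{\xi^n(Q\cap A)}{L_n^p}\le|Q|\Big(\frac{p\gamma}{(p-1)a}\Big)^p.\tag{15}$$

Now tile $\mathbb R^d$ by half-open cubes of side $h$. Apply (14) to those contained in $A$, and (15) to the others that meet $A$. The latter meet $\partial A$, so their total volume vanishes as $h\to0$. On the former, uniform continuity lets us take $b/a\to1$ uniformly. Also, $N^n(Q)/\xi^n(Q)$ lies between $\inf_Q\lambda^2$ and $\sup_Q\lambda^2$. The resulting lower and upper bounds both converge to $\Lambda(A)$ as $h\to0$. ∎

### 3.3 Growth of the Threshold

The growth of $L_n$ is determined near the optimum. We first show that the near-optimal designs occupy few cubes. Bounds of this type appear in Grill, Valko, and Munos (2018) for Brownian motion, and in arXiv:2612.11358 for the squared exponential kernel.

Fix $\delta>0$, and choose $\alpha\in(0,\nu)$ with $d/\alpha-d/\nu\le\delta$. Let $t_j=2^{-j}$, and let $\mathcal B_j$ consist of the closed cubes of a grid of side $t_j^{1/\alpha}$ that meet $\mathcal X$. Constants in this subsection may depend on $\delta$.

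**Proposition 6** Almost surely, there is $K<\infty$ such that, for all $j\ge0$ and $u\ge1$, at most $Ku^{d/\nu}t_j^{-2\delta}$ cubes of $\mathcal B_j$ meet $\{x:\Delta_x\le ut_j\}$.

*Proof.* Consider a grid of side $h=t_i^{1/\nu}$, and let $H_i$ be the number of its cubes that meet $\{\Delta\le t_i\}$. Fix $\psi\in C_c^\infty((-\frac32,\frac32)^d)$ equal to 2 on $[-\frac12,\frac12]^d$. For a grid cube $B$ with center $x_B$, let $g_B=t_i\psi((\cdot-x_B)/h)$. By (10), $\|g_B\|\le C$.

Let $E_B$ be the set of continuous functions on $\mathcal X$ whose maximizers all lie in the open cube of side $3h$ centered at $x_B$. If $B$ meets $\{\Delta\le t_i\}$, then $\mu+g_B$ exceeds $\mu_*$ somewhere in $B$ and equals $\mu$ outside the larger cube. Hence $\mu+g_B\in E_B$. The Cameron–Martin formula and Hölder's inequality give, for $\beta\in(0,1)$,

$$\mathbb P(\mu+g_B\in E_B)\le e^{\|g_B\|^2/(2\beta)}\,\mathbb P(\mu\in E_B)^{1-\beta}.$$

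A function belongs to at most $3^d$ of the sets $E_B$, so $\sum_B\mathbb P(\mu\in E_B)\le3^d$. At most $Ch^{-d}$ cubes meet $\mathcal X$. A second application of Hölder's inequality therefore gives $\mathbb EH_i\le C_\beta h^{-d\beta}$. For small $\beta$, this is at most $Ct_i^{-\delta/2}$. Thus $K'=\sum_{i\ge0}t_i^\delta H_i$ is almost surely finite.

If $ut_j\le1$, choose $0\le i\le j$ with $ut_j\le t_i<2ut_j$. There are $H_i\le K't_j^{-\delta}$ cubes covering $\{\Delta\le ut_j\}$, and each meets at most $(2+t_i^{1/\nu}t_j^{-1/\alpha})^d\le Cu^{d/\nu}t_j^{-\delta}$ members of $\mathcal B_j$. If $ut_j>1$, use $\#\mathcal B_j\le Ct_j^{-d/\alpha}\le Cu^{d/\nu}t_j^{-\delta}$. ∎

The usual confidence bounds, which hold at all large times, are too wide to show that EI samples near the optimum. As in Wang et al. (2025), we also use narrower bounds and allow them to fail at some times.

**Proposition 7** Almost surely, $L_n/\log n\to1$.

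*Proof.* By (8), $L_n\le\log n+O(1)$. We prove the lower bound in four steps.

*Step 1: errors on a cube.* For $B\in\mathcal B_j$, let

$$Z_B^m=\sup_{x\in B\cap\mathcal X}\frac{|\zeta^m_x|}{\sigma_x^m+t_j}.$$

Condition on $\mathcal F^m$. By (6), $\sup_B|\zeta^m-\Pi_B\zeta^m|$ has second moment at most $Ct_j^2$. So the standard deviation of $\Pi_B\zeta^m(x)$ is at most $\sigma^m_x+Ct_j$. This polynomial is a linear image of a standard normal vector $\Gamma$ of dimension at most $D$, which gives $|\Pi_B\zeta^m(x)|\le|\Gamma|(\sigma_x^m+Ct_j)$.

Consequently, $\mathbb E[Z_B^m\mid\mathcal F^m]\le C$. The normalized errors have variance at most one, so the Borell–TIS inequality yields

$$\mathbb P(Z^m_B>z\mid\mathcal F^m)\le Ce^{-z^2/4},\qquad z\ge0.\tag{16}$$

Say that $x$ has *level* $j$ at time $m$ if $t_j/2<\sigma_x^m\le t_j$. In that case, $|\zeta_x^m|\le3Z_B^m\sigma_x^m$ whenever $x\in B\in\mathcal B_j$. By (8), all levels are at most a deterministic, nondecreasing $J_m$ with $2^{J_m}\le C\sqrt m$. The families $\mathcal B_j$ with $j\le J_m$ contain polynomially many cubes. By (16) with $z=\frac13\log m$ and the Borel–Cantelli lemma, almost surely, for all large $m$,

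$$|\zeta^m_x|\le\sigma^m_x\log m\qquad\text{for all }x\in\mathcal X.\tag{17}$$

*Step 2: good times.* Let $\mathcal C_j^m$ consist of the cubes of $\mathcal B_j$ that contain a design $x$ with

$$\sigma_x^m\le t_j\qquad\text{and}\qquad\Delta_x^m\le t_j\log m.\tag{18}$$

This family is $\mathcal F^m$-measurable. Put $y_m=\sqrt{12\delta\log m}$. Call $m$ *bad* if there is $j\le J_m$ such that $\#\mathcal C_j^m\le m^{2\delta}$ and $Z_B^m>y_m$ for some $B\in\mathcal C_j^m$. Otherwise call $m$ *good*.

By (16), $m$ is bad with probability $O(m^{-\delta}\log m)$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, at least half of the times in $[n,2n)$ are good whenever $n$ is a large power of two.

*Step 3: at good times, EI samples near the optimum.* Let $m$ be large and good, and put $R_m=\mu_*-\theta_*^m$. For every design,

$$\Delta_x=R_m+\Delta^m_x-\zeta^m_x.\tag{19}$$

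We claim that $R_m\le m^{55\delta}s_m$, and may assume that $R_m>0$. Let $x^*$ maximize $\mu$, and let $j$ be its level. Then $R_m+\Delta^m_{x^*}=\zeta^m_{x^*}\le t_j\log m$. Hence $x^*$ satisfies (18), and $R_m\le t_j\log m$.

By (17) and (19), every design satisfying (18) has $\Delta_x\le3t_j\log m$. Proposition 6 now gives

$$\#\mathcal C_j^m\le K(3\log m)^{d/\nu}(C\sqrt m)^{2\delta}\le m^{2\delta}.$$

Since $m$ is good, $R_m+\Delta^m_{x^*}\le3y_m\sigma^m_{x^*}$. By (7) and (8),

$$\frac{s_m}{\eta}\ge\mathrm{EI}^m_{x^*}\ge\sigma^m_{x^*}f(-3y_m)\ge R_m\frac{f(-3y_m)}{3y_m}=R_m\,m^{-54\delta+o(1)},$$

which proves the claim.

We also have $\eta c/\sqrt{m+1}\le\mathrm{EI}^m_{x^m}\le\phi(\Delta^m_{x^m}/s_m)$, so $\Delta^m_{x^m}\le s_m\log m$. Substituting into (19) and using (17) gives

$$\Delta_{x^m}\le m^{56\delta}s_m.\tag{20}$$

*Step 4: counting.* Let $n$ be a large power of two. Label each good $m\in[n,2n)$ by the level $j$ of $x^m$ and a cube $B\in\mathcal B_j$ containing $x^m$. By (20) and Proposition 6, the number of labels is at most

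$$(J_{2n}+1)\,K(2n)^{56\delta d/\nu}\,Cn^{\delta}\le\tfrac12n^{C_0\delta},\qquad C_0=56d/\nu+2 .$$

Some label $(j,B)$ is therefore shared by $N$ times, where $n^{1-C_0\delta}\le N\le n$. Since $s_m\to0$, this $j$ tends to infinity with $n$.

By (5), these $N$ simulations have information at least $cNt_j^2$. Regard their locations as fixed. Their information equals $\log\det(I+\Sigma)$, where $\Sigma$ is the prior covariance matrix of $F(x)/\lambda_x$ at those locations. The decomposition $F=\Pi_BF+(F-\Pi_BF)$ gives $\Sigma\preceq2\Sigma_1+2\Sigma_2$, where $\Sigma_1$ has rank at most $D$ and trace at most $CN$. Applying (6) with an exponent strictly between $\alpha$ and $\nu$ gives $\operatorname{tr}\Sigma_2=o(Nt_j^2)$. Thus

$$cNt_j^2\le\log\det(I+2\Sigma_1)+2\operatorname{tr}\Sigma_2\le D\log(1+CN)+o(Nt_j^2).$$

It follows that $t_j^2\le Cn^{C_0\delta-1}\log n$. At each of the $N$ times, $e_m\le t_j/\eta$, so $L_{2n}\ge(1-C_0\delta-o(1))\log n$. By monotonicity, $\liminf L_n/\log n\ge1-C_0\delta$ along all integers. Let $\delta$ decrease to zero along a sequence. ∎

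Propositions 5 and 7 together prove our main result.

**Theorem 1** Consider the model of Section 2, with any $d\ge1$ and $\nu>0$, under any EI policy. Almost surely, for every admissible set $A$,

$$\lim_{n\to\infty}\frac{N^n(A)}{(\log n)^{1+d/(2\nu)}}=\gamma^{1+d/(2\nu)}\int_A\frac{\lambda_x^2}{\Delta_x^{2+d/\nu}}\,dx .$$

In particular, for admissible $A$ and $A'$ with $|A'|>0$,

$$\lim_{n\to\infty}\frac{N^n(A)}{N^n(A')}=\frac{\int_A\lambda_x^2\,\Delta_x^{-2-d/\nu}\,dx}{\int_{A'}\lambda_x^2\,\Delta_x^{-2-d/\nu}\,dx}.$$

Given $\mu$, the ratios depend on the prior only through $\nu$. The prior mean, the length scales and the tolerance $\eta$ do not enter them.

### 3.4 Connection to OCBA

In the finite problem, suppose that the best design is sampled much more than the others. The error probability associated with $x$ then has exponent $\Delta_x^2/(2\sigma_x^2)$, where $\sigma_x^2=\lambda_x^2/N_x$. The OCBA ratios in (1) maximize the smallest of these exponents, for a given total budget among the suboptimal designs.

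The same criterion makes sense on a continuous space, where the posterior probability that $\mu_x$ exceeds $\theta_*^n$ is $\Phi(-\Delta_x^n/\sigma_x^n)$. We therefore measure an allocation on $A$ by

$$\mathcal R^n(A)=\inf_{x\in A}\frac{\Delta_x^2}{(\sigma_x^n)^2}.$$

**Theorem 2** Let $A$ be admissible with $|A|>0$. Every sequence of allocations with $N^n(A)\to\infty$, even one chosen with knowledge of $\mu$, satisfies

$$\limsup_{n\to\infty}\ \mathcal R^n(A)\Big(\frac{\Lambda(A)}{N^n(A)}\Big)^{1/p}\le1.\tag{21}$$

If the expression in (21) tends to one, then $N^n(A')/N^n(A)\to\Lambda(A')/\Lambda(A)$ for all admissible $A'\subset A$. Under an EI policy, almost surely, it tends to one for all such $A$ simultaneously.

*Proof.* Along subsequences on which $\mathcal R^n(A)$ is bounded, the expression tends to zero. Consider a subsequence on which $\mathcal R^n(A)\to\infty$, and let $A'\subset A$ be admissible. Apply Proposition 3 with $t=\sup_Q\Delta^2/\mathcal R^n(A)$ to each cube $Q\subset A'$ of a tiling. Summing, and then refining the tiling, gives

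$$\liminf_n N^n(A')/\mathcal R^n(A)^p\ge\Lambda(A').$$

Taking $A'=A$ proves (21). If the expression in (21) tends to one, then $\mathcal R^n(A)\to\infty$, and the bounds for $A'$ and $A\setminus A'$ together give the stated ratio. Under EI, Proposition 2 gives $\mathcal R^n(A)\ge(1-o(1))L_n$, and Proposition 5 gives $N^n(A)\sim\Lambda(A)L_n^p$. ∎

EI thus remains equivalent to OCBA on a continuous space, provided that the OCBA problem is solved for that space. The classical weights $\lambda_x^2/\Delta_x^2$ cannot attain the bound unless $\Delta$ is constant almost everywhere on $A$.

### 3.5 Returning to the Finite Case

The threshold rule also sharpens (1). Consider the model of Ryzhov (2015), with $M$ independent designs, fixed means, and a unique best design $x^*$. The prior is flat, so after one initial simulation of each design, $\theta^n_x$ is the sample mean and $(\sigma^n_x)^2=\lambda_x^2/N_x^n$.

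For $x\ne x^*$, put $c_x=\Delta_x/\lambda_x$. We can realize the mean of the first $j$ outputs of $x$ as $\mu_x+\lambda_xW_x(c_x^2j)/(c_xj)$, where the $W_x$ are independent standard Brownian motions. The following result uses a first-passage argument like those of Fan and Glynn (2022) for other bandit policies.

**Theorem 3** Under any EI policy in this model, almost surely, for every $x\ne x^*$,

$$c_x^2N_x^n=\log n+2W_x(\log n)+O\big((\log n)^{1/3}\big).$$

For distinct $x,y\neq x^*$, the relative error $\mathcal E_n=c_x^2N_x^n/(c_y^2N_y^n)-1$ in (1) satisfies

$$\sqrt{\log n}\;\mathcal E_n\Rightarrow\mathcal N(0,8),\qquad\limsup_{n\to\infty}\sqrt{\frac{\log n}{\log\log\log n}}\;|\mathcal E_n|=4\quad\text{almost surely.}$$

*Proof.* Start the minimum defining $L_n$ at time $M$. The sample means are bounded by the strong law. The argument of Proposition 1 therefore shows that every $N_x^n\to\infty$, and hence that $\theta^n\to\mu$. Proposition 2 follows as before.

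We have $e_m\ge c/\sqrt m$. Some design is sampled at least $n/M$ times before time $n$, and at its last selection $e_m\le C/\sqrt n$. Thus $L_n=\ell+O(1)$, where $\ell=\log n$.

Fix $x\ne x^*$ and put $\tau_n=c_x^2N_x^n$. Let $m'<n$ be the last time at which $x$ was chosen, so that $\tau_n=\tau_{m'}+c_x^2$. Proposition 2, applied at times $n$ and $m'$, gives $\tau_n\sim\ell$. This already proves (1). It also gives $N_{x^*}^n\sim n$, so $\theta^n_*=\mu_*+O(n^{-1/3})$ and

$$\Delta_x^n/\sigma_x^n=\sqrt{\tau_n}-W_x(\tau_n)/\sqrt{\tau_n}+O(n^{-1/4}).$$

By (7) and the law of the iterated logarithm,

$$-2\log\mathrm{EI}_x^n=\tau_n-2W_x(\tau_n)+O(\log\ell).$$

Apply this at $m'$ and at a time $m\le n$ that attains the minimum defining $L_n$. Both times tend to infinity with $n$, and we obtain

$$\ell+2W_x(\tau_m)-O(\log\ell)\le\tau_m\le\tau_n=\tau_{m'}+c_x^2\le\ell+2W_x(\tau_{m'})+O(\log\ell).$$

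The Brownian terms are $o(\ell^{3/5})$, so $\tau_m$ and $\tau_{m'}$ eventually lie within $\ell^{3/5}$ of $\ell$. By the reflection principle and the Borel–Cantelli lemma, $W_x$ varies by $O(\ell^{1/3})$ on that interval. This proves the expansion.

Consequently, $\mathcal E_n=2(W_x(\ell)-W_y(\ell))/\ell+O(\ell^{-2/3})$. Both limits follow because $2(W_x-W_y)$ is a Brownian motion with variance parameter 8. ∎

## 4 EXAMPLES

For an isotropic Matérn prior, $S_\infty(\omega)=\kappa|\omega|^{-q}$ for some $\kappa>0$. If $v_d$ is the volume of the unit ball, integrating (3) in polar coordinates gives

$$\gamma=\frac{v_d\,\kappa^{d/q}}{(2\pi)^d}\cdot\frac{\pi d/q}{\sin(\pi d/q)}.$$

For instance, the kernel $k(x,y)=e^{-|x-y|}$ on an interval has $\nu=1/2$, $\kappa=2$ and $\gamma=1/\sqrt2$. Theorem 1 becomes

$$N^n(A)\sim\frac{(\log n)^2}{2}\int_A\frac{\lambda_x^2}{\Delta_x^4}\,dx .$$

To see the effect of dimension, take two small regions of equal volume and noise, with the gap in the second about twice that in the first. Table 1 gives the approximate limiting ratio of their sample sizes, which is $2^{2+d/\nu}$.

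Table 1: Limiting sampling ratios for gaps in the proportion 1:2, computed from (1) and Theorem 1.

| Model | Ratio |
|---|---|
| Finite, independent | 4 |
| $d=1$, $\nu=5/2$ | 5.3 |
| $d=1$, $\nu=1/2$ | 16 |
| $d=10$, $\nu=5/2$ | 64 |

The additional exponent has a simple interpretation. Ruling out a design with gap $\Delta$ requires a standard error of about $\sigma=\Delta/\sqrt{\log n}$, which costs $\lambda^2/\sigma^2$ simulations. At that accuracy, the prior lets us pool observations only over distances of order $\sigma^{1/\nu}$. A unit of volume therefore behaves like $\sigma^{-d/\nu}$ separate designs.

## 5 CONCLUSION

We have found the limiting allocation of noisy EI on continuous design spaces, including its leading constant, for Matérn-type priors of every smoothness and dimension. This allocation solves the corresponding OCBA problem in all admissible regions at once. In the finite problem, the relative error of the OCBA ratios has a limit law that is the same for every instance with a unique best design.

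These results have limitations. Theorem 1 holds for almost every function drawn from the prior, with known hyperparameters, and we have not proved it for each fixed function. Theorem 2 concerns the division of effort within a suboptimal region. It does not say that a polylogarithmic total is enough, and optimal limiting ratios need not give optimal frequentist error rates (Li and Wan 2026). Theorem 3 shows that convergence is slow even in the finite case. Finally, our arguments use compactly supported functions in $\mathcal H$, so the squared exponential kernel would require a different analysis.

## REFERENCES

arXiv:2612.11358. "Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients". Preprint.

arXiv:2612.50813. "Bounded cumulative regret of GP-UCB at critical Matérn smoothness". Preprint.

Bect, J., F. Bachoc, and D. Ginsbourger. 2019. "A supermartingale approach to Gaussian process based sequential design of experiments". *Bernoulli* 25 (4A): 2883–2919.

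Bull, A. D. 2011. "Convergence rates of efficient global optimization algorithms". *Journal of Machine Learning Research* 12:2879–2904.

Calvin, J. M., and A. Žilinskas. 2000. "On the choice of statistical model for one-dimensional P-algorithms". *Control and Cybernetics* 29 (2).

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation budget allocation for further enhancing the efficiency of ordinal optimization". *Discrete Event Dynamic Systems* 10 (3): 251–270.

Chen, Y., and I. O. Ryzhov. 2019. "Complete expected improvement converges to an optimal budget allocation". *Advances in Applied Probability* 51 (1): 209–235.

Fan, L., and P. W. Glynn. 2022. "The typical behavior of bandit algorithms". arXiv preprint.

Grill, J.-B., M. Valko, and R. Munos. 2018. "Optimistic optimization of a Brownian". In *Advances in Neural Information Processing Systems 31*.

Jones, D. R., M. Schonlau, and W. J. Welch. 1998. "Efficient global optimization of expensive black-box functions". *Journal of Global Optimization* 13 (4): 455–492.

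Kiefer, J., and J. Wolfowitz. 1960. "The equivalence of two extremum problems". *Canadian Journal of Mathematics* 12:363–366.

Li, Z., and Y. Wan. 2026. "Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations". arXiv:2611.41669.

Liu, Y., V. Y. F. Tan, and Y. Xu. 2026. "Sampling allocation of LinUCB: Optimal design limits in the small-gap regime". arXiv:2610.06213.

Qin, C., D. Klabjan, and D. Russo. 2017. "Improving the expected improvement algorithm". In *Advances in Neural Information Processing Systems 30*.

Russo, D. 2020. "Simple Bayesian algorithms for best-arm identification". *Operations Research* 68 (6): 1625–1647.

Ryzhov, I. O. 2015. "Expected improvement is equivalent to OCBA". In *Proceedings of the 2015 Winter Simulation Conference*. Piscataway, NJ: IEEE.

Ryzhov, I. O. 2016. "On the convergence rates of expected improvement methods". *Operations Research* 64 (6): 1515–1528.

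Srinivas, N., A. Krause, S. Kakade, and M. Seeger. 2010. "Gaussian process optimization in the bandit setting: No regret and experimental design". In *Proceedings of the 27th International Conference on Machine Learning*.

Wang, H. 2026. "Convergence rates of GP-UCB with estimated covariance parameters". arXiv:2612.01049.

Wang, J., H. Wang, S. H. Ng, and C. G. Petra. 2025. "Bayesian optimization with expected improvement: No regret and the choice of incumbent". arXiv:2508.15674.

Wynn, H. P. 1970. "The sequential generation of D-optimum experimental designs". *Annals of Mathematical Statistics* 41 (5): 1655–1664.
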